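\documentclass[12pt,oneside]{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\Large\bf Superefficient chaotic Monte Carlo computation:\\
a one-step proof of Umeno's condition}\\[1cm]
{\bf Abstract}
\end{center}
{\bf
When the orbit of a chaotic map supplies the sample points of a Monte Carlo
integration, the mean square error can be of order $1/N^2$ instead of $1/N$.
Umeno found that this superefficiency occurs exactly when the time
correlations of the integrand cancel its variance. We prove this theorem by
computing the effect of one additional observation. It turns out that $N^2$
times the mean square error is a partial sum of a series, and that Umeno's
condition says that the terms of this series tend to zero. The proof takes a
few lines and avoids the double-sum formula for the variance. The exponential
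decay of correlations used in the original proof is weakened to a finite first
moment. Some hypothesis of this kind is indispensable. Mixing alone makes the
condition necessary, but the second Chebyshev map has a continuous integrand
which satisfies the condition and whose mean square error is of order
$(\ln N)/N^2$.}

\section{Introduction}
A chaotic map with a known invariant density is a convenient source of sample
points for numerical integration. Successive points are correlated, and the
correlation may either help or harm the computation. Umeno \cite{umeno} showed
that it can remove the leading term of the mean square error altogether, so
that the error after $N$ observations is $O(1/N^2)$. He called this
{\it superefficiency}, and his main theorem characterizes it by the vanishing
of the Green--Kubo sum of the correlations.

The underlying question is older. Robinson \cite{robinson} and Leonov
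\cite{leonov} showed that the partial sums of a centered stationary sequence
have bounded variance exactly when the sequence consists of the successive
differences of another square-integrable stationary sequence. For a criterion
in terms of correlations, the shortest argument we know from the literature
writes the variance as a double sum, collects the terms of equal lag, and
splits the result into a bulk term and a boundary term. This is the route of
Ref.~\cite{umeno}. It is also the route used for charge fluctuations by Martin
and Yalcin \cite{martin}, as reviewed in Section 4 of Ref.~\cite{ghosh}.

Our purpose is to shorten this argument by examining the {\it increment} of the
variance. The increment is a partial sum of the very series that appears in
Umeno's condition, so there is nothing to collect or to split. This identity is
the discrete-time form of Taylor's formula for diffusion \cite{taylor}, and the
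same partial sums serve as time-dependent diffusion coefficients in the work of
Knight and Klages \cite{knight}. The earlier proof is already short, and the
saving is accordingly modest. Since the identity is classical, we claim no
priority for it, and we cannot exclude that an equally short deduction is known
to specialists.

Section 2 fixes the notation. Section 3 states the theorem and contains its
entire proof. The next two sections are not needed for that proof: Section 4
determines how far the hypothesis can be relaxed, and Section 5 shows by two
solvable examples that the statement in Ref.~\cite{umeno} needs the two
qualifications we attach to it. Section 6 summarizes the results.

\section{Chaos-Based Monte Carlo Error}
Let $X_{n+1}=F(X_n)$ be a dynamical system preserving a probability measure
$\rho(x)dx$ on a domain $\Omega$ of any dimension. We draw $X_0$ from this
measure and denote the average over $X_0$ by $\langle\,\cdot\,\rangle$. To
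integrate a real function $A$, one puts $B=A/\rho$ and estimates
$\int_\Omega A\,dx=\langle B\rangle$ by the mean of $B(X_0),\dots,B(X_{N-1})$.
We assume $\langle B^2\rangle<\infty$ throughout and write
\begin{equation}
\delta B_i=B(X_i)-\langle B\rangle,\qquad
r(N)=\sum_{i=0}^{N-1}\delta B_i,\qquad
R_N=\langle r(N)^2\rangle,
\end{equation}
with $r(0)=0$. The mean square error is $\sigma(N)=R_N/N^2$. Thus the
computation is superefficient exactly when the sequence $R_N$ is bounded.

The correlation functions are
\begin{equation}
c_j=\langle\delta B_0\,\delta B_j\rangle
   =\langle B(X_0)B(X_j)\rangle-\langle B\rangle^2,\qquad j\ge0.
\end{equation}
Invariance of the measure gives $\langle\delta B_i\,\delta B_n\rangle=c_{n-i}$
for $i\le n$. Finally, we set
\begin{equation}
\eta_n=c_0+2\sum_{j=1}^{n}c_j,
\end{equation}
and we write $\eta=\lim_{n\to\infty}\eta_n$ when the limit exists.

\section{Condition for Superefficiency}
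Theorem 1 of Ref.~\cite{umeno} concerns mixing chaotic systems, and its proof
takes the estimate $c_j=O(e^{-\lambda j})$, $\lambda>0$, as a property of such
systems (Eq.~(19) there). We make this input explicit, in the weaker form
\begin{equation}
\label{eq:moment}
\sum_{j=1}^{\infty}j\,|c_j|<\infty .
\end{equation}

\begin{theorem}[Superefficiency Condition]
Assume (\ref{eq:moment}). Then $\sigma(N)=O(1/N^2)$ if and only if
\begin{equation}
\label{eq:condition}
\eta=c_0+2\sum_{j=1}^{\infty}c_j=0 .
\end{equation}
In that case
\begin{equation}
\label{eq:error}
\sigma(N)=-\frac{2}{N^2}\sum_{j=1}^{\infty}\min(j,N)\,c_j
=-\frac{2}{N^2}\sum_{j=1}^{N}j\,c_j+o\Bigl(\frac1{N^2}\Bigr).
\end{equation}
\end{theorem}
To prove this, square $r(n+1)=r(n)+\delta B_n$ and take the average:
\begin{equation}
\label{eq:step}
R_{n+1}-R_n=\langle\delta B_n^2\rangle+2\langle r(n)\,\delta B_n\rangle=\eta_n .
\end{equation}
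These increments converge to $\eta$, so $R_n$ can be bounded only if $\eta=0$.
Conversely, if $\eta=0$, then $\eta_n=-2\sum_{j>n}c_j$. Adding these increments
for $0\le n<N$ gives
\begin{equation}
\label{eq:exact}
R_N=-2\sum_{j=1}^{\infty}\min(j,N)\,c_j ,
\end{equation}
because $c_j$ occurs once for each $n<\min(j,N)$. By (\ref{eq:moment}), this
series is bounded by $2\sum_j j|c_j|$, and its terms with $j>N$ contribute at
most $2\sum_{j>N}j|c_j|\to0$. The proof is complete.

In short, $R_N=\eta_0+\cdots+\eta_{N-1}$, and the theorem is the term test for
the series $\sum\eta_n$. When the correlations decay exponentially, the
equivalence needs nothing beyond (\ref{eq:step}): the terms $\eta_n$ either
have a nonzero limit or are exponentially small. The counting in
(\ref{eq:exact}) is then required only to evaluate the error.

Formula (\ref{eq:exact}) is the one-dimensional discrete form of the boundary
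term of Refs.~\cite{martin,ghosh}. In Ref.~\cite{umeno}, the last expression in
(\ref{eq:error}) is printed without its remainder, which equals
$-(2/N)\sum_{j>N}c_j$. For the polynomial integrands treated there, this
remainder vanishes once $N$ is large. In general it does not, as Section 5 will
show, and the printed equality has to be read asymptotically.

\section{Superefficiency: A Case of Slowly Decaying Correlations}
We now ask what survives without (\ref{eq:moment}). Put
\begin{equation}
m_N=-2\sum_{j=1}^{N}j\,c_j .
\end{equation}
Umeno's formula reads $\sigma(N)=m_N/N^2=O(1/N^2)$, so it cannot hold unless
$m_N$ is bounded. This boundedness is in fact the only hypothesis that the
equivalence requires.

\begin{theorem}[Relaxed Hypotheses]
{\rm(a)} Suppose that $c_j\to0$, as is the case for every $B$ when $F$ is
mixing. If $\sigma(N)=O(1/N^2)$, then the series (\ref{eq:condition}) converges
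and $\eta=0$.

{\rm(b)} Suppose that $m_N$ is bounded. Then the series (\ref{eq:condition})
converges, and $\sigma(N)=O(1/N^2)$ if and only if $\eta=0$. In that case
\begin{equation}
\label{eq:sandwich}
\inf_{k\ge N}m_k\le N^2\sigma(N)\le\sup_{k\ge N}m_k .
\end{equation}
In particular, all the conclusions of Theorem 1 hold whenever $\sum j c_j$
converges, even conditionally.
\end{theorem}
For (a), let $0\le R_n\le K$ for all $n$, and fix $k\ge1$. Since
$\eta_{n+1}-\eta_n=2c_{n+1}\to0$, Eq.~(\ref{eq:step}) gives
\begin{equation}
R_{n+k}-R_n=\eta_n+\cdots+\eta_{n+k-1}=k\eta_n+o(1)
\quad\mbox{for}\quad n\to\infty .
\end{equation}
Hence $\limsup|\eta_n|\le K/k$ for every $k$, and so $\eta_n\to0$.

For (b), we use $-2c_j=(m_j-m_{j-1})/j$ and sum by parts. For $L>N\ge1$,
\begin{equation}
\label{eq:abel}
-2\sum_{j=N+1}^{L}c_j=\frac{m_L}{L}-\frac{m_N}{N}
+\sum_{k=N}^{L-1}\frac{m_k}{k(k+1)} .
\end{equation}
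The right side converges as $L\to\infty$, so $\eta$ exists. Its existence is all
that Section 3 used to prove the necessity of $\eta=0$ and to derive
(\ref{eq:exact}). If $\eta=0$, then (\ref{eq:exact}) and (\ref{eq:abel}) yield
\begin{equation}
R_N=m_N-2N\sum_{j>N}c_j=\sum_{k=N}^{\infty}\frac{N}{k(k+1)}\,m_k .
\end{equation}
The weights are positive and add up to $1$, which proves (\ref{eq:sandwich}).
If $m_N$ converges, then (\ref{eq:sandwich}) gives $R_N-m_N\to0$, which is the
second equality in (\ref{eq:error}). This completes the proof.

Both steps are standard devices from the theory of series. For mixing $F$,
part (a) can also be deduced from the theorem of Robinson and Leonov
\cite{robinson,leonov}.

\section{Superefficiency: A Case of the Second Chebyshev Map}
The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$. The map
$F=T_2$ on $[-1,1]$ preserves the density $\rho(x)=1/(\pi\sqrt{1-x^2})$ and is
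mixing with respect to it \cite{adler}. Its Lyapunov exponent is $\ln2$. We
consider the infinite version of a family of integrands in Ref.~\cite{umeno},
\begin{equation}
B(x)=\sum_{k=0}^{\infty}a_kT_{2^k}(x),\qquad\sum_{k=0}^{\infty}|a_k|<\infty .
\end{equation}
The series converges uniformly, so $B$ is continuous and $\langle B\rangle=0$.
The functions $T_{2^k}$ are orthogonal with $\langle T_{2^k}^2\rangle=1/2$, and
$T_{2^k}\circ F=T_{2^{k+1}}$. Therefore
\begin{equation}
\label{eq:cheb}
c_j=\frac12\sum_{k=0}^{\infty}a_ka_{k+j}.
\end{equation}

First take $a_0=1$ and $a_k=-2^{-k}$ for $k\ge1$. Then $c_0=2/3$ and
$c_j=-2^{-j}/3$ for $j\ge1$. The correlations decay exponentially at the
Lyapunov rate, and $\eta=0$. Nevertheless, (\ref{eq:exact}) gives
\begin{equation}
N^2\sigma(N)-m_N=-2N\sum_{j>N}c_j=\frac23\,N\,2^{-N}\ne0
\end{equation}
for every $N\ge1$. Thus the remainder in (\ref{eq:error}) cannot be omitted.

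Next define the coefficients by $\sum_k a_kz^k=\sqrt{1-z}$. This is the
fractional difference of order $1/2$ from time-series analysis \cite{hosking}.
Appendix A shows that $\sum|a_k|=2$ and
\begin{equation}
\label{eq:half}
c_j=\frac1\pi\Bigl(\frac1{2j+1}-\frac1{2j-1}\Bigr),\qquad j\ge0 .
\end{equation}
The sum defining $\eta_n$ telescopes to $\eta_n=2/[\pi(2n+1)]$, so condition
(\ref{eq:condition}) holds. However, (\ref{eq:step}) gives
\begin{equation}
\sigma(N)=\frac{2}{\pi N^2}\sum_{n=0}^{N-1}\frac1{2n+1}
\sim\frac{\ln N}{\pi N^2},
\end{equation}
and the computation is {\it not} superefficient. Logarithmic growth of this
kind is known for stationary sequences; see Remark 2.5 of
Ref.~\cite{deligiannidis}. Here it shows that mixing and a positive Lyapunov
exponent imply neither exponential decay of correlations nor the sufficiency of
(\ref{eq:condition}), even for continuous $B$. Since $c_j=O(j^{-2})$, it also
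shows that the weight $j$ in (\ref{eq:moment}) cannot be replaced by $j^\alpha$
with any $\alpha<1$.

\section{Summary and conclusions}
We have derived Umeno's superefficiency condition, together with his error
formula in corrected form, from the single identity $R_{n+1}-R_n=\eta_n$. The
proof applies in every dimension and under a weaker decay hypothesis than the
original one. The equivalence persists whenever the sums $\sum_{j\le N}jc_j$
are bounded. Under mixing alone, the condition is necessary but not sufficient.

The identity also explains this limitation in terms of the Brownian motion
discussed in Ref.~\cite{umeno}. If $r(n)$ is the position of a particle, then
$\eta_n/2$ is its diffusion coefficient at time $n$. Condition
(\ref{eq:condition}) says that this coefficient tends to zero, whereas
superefficiency says that its sum over time stays bounded. The two statements
agree when the correlations decay quickly, and the harmonic series separates
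them when they do not.

\appendix
\section{Derivation of Eq. (\ref{eq:half})}
The binomial series of $\sqrt{1-z}$ has $a_0=1$ and $a_k<0$ for $k\ge1$. Letting
$z$ increase to $1$ gives $\sum_{k\ge1}|a_k|=1$. The series therefore converges
uniformly on the closed unit disk, and
\[
\Bigl|\sum_{k=0}^{\infty}a_ke^{ik\theta}\Bigr|^2=|1-e^{i\theta}|
=2\sin\frac\theta2,\qquad0\le\theta\le2\pi .
\]
Applying Parseval's identity to (\ref{eq:cheb}), we obtain
\begin{align*}
c_j&=\frac1{4\pi}\int_0^{2\pi}2\sin\frac\theta2\,\cos j\theta\,d\theta\\
&=\frac1{4\pi}\int_0^{2\pi}
\Bigl[\sin\bigl(j+\tfrac12\bigr)\theta-\sin\bigl(j-\tfrac12\bigr)\theta\Bigr]
d\theta
=\frac1\pi\Bigl(\frac1{2j+1}-\frac1{2j-1}\Bigr).
\end{align*}

\end{document}
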